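\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of Oracle Equivalence for Machine Learning Regression Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit MLRATE, the treatment effect estimator of Guo et al.\ (2021), which adjusts a randomized experiment for a cross-fitted prediction of the outcome. Their main theorem says that MLRATE differs by $o_p(N^{-1/2})$ from the oracle estimator that adjusts for the limit of the predictions. We prove this in about a page, from one expansion of a square and one conditional second moment. Earlier arguments control the fitted regression coefficients. Ours computes the distance between the two estimators' weights exactly, so the coefficients never have to be analyzed. The proof needs second moments only, and bounds the difference by $O_p(r_N/\sqrt N)$, where $r_N$ is the $L^2$ distance from the predictions to their limit.
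\end{abstract}

\section{Introduction}

Online experiments often look for small effects in noisy metrics, and a standard way to gain precision is to adjust for a covariate that predicts the outcome \cite{deng,lin}. The estimator MLRATE of Guo, Coey, Konutgan, Li, Schoener and Goldman \cite{guo} learns such a covariate from the experiment itself. It trains a machine learning (ML) model by cross-fitting and passes the predictions to a linear regression. Their Theorem~1 shows that, to first order, the learned covariate may be treated as a fixed one. This is what justifies the usual confidence intervals.

The original proof follows all four regression coefficients at the scale $N^{-1/2}$. Work on related estimators offers a shorter route, in which the slopes only have to be shown consistent. One may ask whether the coefficients need to be studied at all.

They do not, and this has three consequences. First, the proof becomes very short. The estimator is a weighted sum of outcomes, and an exact formula gives the distance its weights move when the covariate is changed. Second, the statement becomes stronger at no cost: second moments replace fourth moments, the remainder comes with a rate, and the bound holds for all outcome vectors at once. Third, the normal limit and the consistency of the variance estimator in \cite{guo} follow in a few more lines under the same weaker conditions. Our proof of the theorem uses no result of \cite{guo}. Its only outside inputs are the inequalities of Cauchy--Schwarz, Markov and Chebyshev, and the weak law of large numbers.

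\section{Regression adjustment with predicted outcomes}

\subsection{Setup \& motivation}

We observe $N$ independent copies $(Y_i,X_i,T_i)$ of $(Y,X,T)\sim P$, where the treatment $T\in\{0,1\}$ is independent of the covariates $X$. Put $p=E[T]$. The target is $\alpha_1=E[Y\mid T=1]-E[Y\mid T=0]$. We write $Pf=\int f\,dP$, which is random if $f$ is.

For $t\in\{0,1\}$, let $N_t$ be the size of the arm $\{i:T_i=t\}$. For $z\in\mathbb R^N$, let $\bar z$ be its mean over the whole sample and $\bar z_t$ its mean over arm $t$. Define the imbalance, the within-arm covariance and the within-arm standard deviation by
\[
D_t(z)=\bar z_t-\bar z,\qquad
\langle z,y\rangle_t=\frac1{N_t}\sum_{i:T_i=t}(z_i-\bar z_t)(y_i-\bar y_t),\qquad
\|z\|_t=\sqrt{\langle z,z\rangle_t}.
\]
In such expressions $Y$ stands for $(Y_1,\dots,Y_N)$. The map $D_t$ is linear and $\|\cdot\|_t$ is a seminorm.

The idea of the proof is as follows. Adjusting for a covariate $u$ and adjusting for a covariate $v$ put different weights on the outcomes in arm $t$. After normalization, the distance between these weights is the length of $D_t(u)v-D_t(v)u$. This expression is bilinear and vanishes when $u=v$, so it is unchanged if $u$ is replaced by the error $u-v$. Each of its two terms then contains an imbalance, which supplies a factor $N^{-1/2}$, and each is linear in the error, which tends to zero.

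\subsection{Related work}

Three strands of literature are relevant. The first concerns adjustment for a fixed covariate \cite{yang,lin}. Formula \eqref{eq:arm} below is the regression estimator of survey sampling \cite[Chapter~7]{cochran}, applied to each arm as in Lin \cite{lin}. Reading it as a weighted sum of outcomes is also standard \cite{deville,chatt}. The identity we apply to the weights is a rescaling of the classical distance formula for inversion in a sphere; compare the symmetry lemma in \cite[Chapter~1]{axler}.

The second strand is cross-fitting \cite{wager,dml}. Our Proposition~\ref{prop:fold} is the usual conditional variance calculation of that literature, stated with a random rate as in \cite[Lemma~2]{kennedy}, and we claim no novelty for it. Convergence in $L^2$ to a possibly misspecified limit is already known to suffice for related estimators; see Jin and Ba \cite[Theorem~3.5]{jin} and, with a linear calibration step, Bannick et al.\ \cite[Theorem~5]{bannick}. Ma, Wu and Zhang \cite{ma} study calibration weights under a high-level assumption with the same two parts as Proposition~\ref{prop:fold}.

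The third and closest strand analyzes a linear regression on fitted predictions by showing that its coefficients are consistent. Guo and Basse \cite[Lemma~7 of the arXiv version]{basse} do so by comparing the numerators and denominators of the fitted and population coefficients. Cohen and Fogarty \cite{cohen} use coefficient consistency in their analysis of no-harm calibration, and allow for cross-fitting. Kakehi \cite{kakehi} treats pooled cross-fitted predictions in a finite population, through convergence of the within-arm Gram matrices and cross moments. Li et al.\ \cite[Section~S6.2]{li} combine the exact least squares formula with coefficient consistency in adaptive designs. Specialized to MLRATE, this strand gives the shortest earlier route to the theorem that we know.

Our contribution is to remove the coefficient analysis, by applying the inversion formula to the weights. We have not seen it used for this purpose. Section~\ref{sec:compare} compares the arguments directly.

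\subsection{Estimation with MLRATE}

Fix $K\ge2$. Partition $\{1,\dots,N\}$ into folds $I_1,\dots,I_K$, independently of the data, and let $k(i)$ be the fold containing $i$. The folds in \cite{guo} have equal sizes, which we do not need. Let $\mathcal F_k$ be the $\sigma$-field generated by the partition, the observations outside $I_k$, and any independent random seeds. Given $\mathcal F_k$, the observations in $I_k$ are iid from $P$. Call functions $f_1,\dots,f_K$ \emph{cross-fitted} if each $f_k(x)$ is jointly measurable in $x$ and $\mathcal F_k$. The ML step produces cross-fitted predictors $\widehat g_1,\dots,\widehat g_K$.

For $z\in\mathbb R^N$, let $\widehat\alpha_1(z)$ be the coefficient of $T_i$ in the least squares regression of $Y_i$ on
\[
1,\quad T_i,\quad z_i,\quad T_i(z_i-\bar z).
\]
MLRATE, written $\widehat\alpha_1(\{\widehat g_k\}_{k=1}^K)$, is the case $z_i=\widehat g_{k(i)}(X_i)$. The oracle estimator $\widehat\alpha_1(g_0)$ is the case $z_i=g_0(X_i)$, where $g_0$ is the limit of the predictors.

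The four regressors allow an arbitrary line in each arm, and the coefficient of $T_i$ is the gap between the two lines at $\bar z$. The fitted line in arm $t$ passes through $(\bar z_t,\bar Y_t)$ with slope $\langle z,Y\rangle_t/\|z\|_t^2$. Therefore
\begin{equation}\label{eq:arm}
\widehat\alpha_1(z)=m_1(z)-m_0(z),\qquad
m_t(z)=\bar Y_t-D_t(z)\frac{\langle z,Y\rangle_t}{\|z\|_t^2}.
\end{equation}
This holds when both arms are nonempty and $\|z\|_0,\|z\|_1>0$. We will see that this event has probability tending to one for both estimators, so their definition elsewhere does not matter.

\subsection{Oracle equivalence and asymptotic behavior}

For random $\rho_N\ge0$, we write $A_N=O_p(\rho_N)$ if $\lim_{M\to\infty}\limsup_N\Pr(|A_N|>M\rho_N)=0$. The results of this subsection are proved in the Appendix, in the order stated.

\begin{assumption}\label{ass:main}
i) $0<p<1$. ii) $PY^2<\infty$. iii) $g_0$ is a nonrandom square-integrable function with $\sigma_g^2:=\Var(g_0(X))>0$. iv) $r_N:=\max_k\{P(\widehat g_k-g_0)^2\}^{1/2}\to_p0$.
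\end{assumption}

These conditions follow from Assumption~1 of \cite{guo}. That assumption contains i). It also requires $PY^4<\infty$ and $P(\widehat g_k-g_0)^4\to_p0$, which give ii) and iv) by Cauchy--Schwarz. Finally, it places $g_0$ in a class $\mathcal G$ with bounded $(4+\delta)$th moments and variances bounded away from zero, which gives iii).\footnote{The class $\mathcal G$ is also required there to be a vector space. Taken literally this conflicts with the variance bound, since a vector space contains $0$. We make no use of that requirement or of the conflict, so our result covers the intended statement.}

The first proposition is deterministic. It bounds the effect of exchanging one covariate for another.

\begin{proposition}\label{prop:weights}
Let $u,v\in\mathbb R^N$ satisfy $\|u\|_t,\|v\|_t>0$, and put $h=u-v$. Then
\begin{equation}\label{eq:bound}
|m_t(u)-m_t(v)|\le\frac{\|D_t(h)\,v-D_t(v)\,h\|_t}{\|u\|_t\,\|v\|_t}\,\|Y\|_t .
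\end{equation}
\end{proposition}

The second controls every term in the numerator. It is the only place where cross-fitting is used.

\begin{proposition}\label{prop:fold}
Suppose $0<p<1$. Let $f_1,\dots,f_K$ be cross-fitted, $z_i=f_{k(i)}(X_i)$, and $\rho_N=\max_k(Pf_k^2)^{1/2}$. Then, for $t=0,1$,
\[
\|z\|_t=O_p(\rho_N)\qquad\text{and}\qquad \sqrt N\,D_t(z)=O_p(\rho_N).
\]
\end{proposition}

Substituting the second proposition into the first gives Theorem~1 of \cite{guo}, with a rate.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main},
\[
\sqrt N\left[\widehat\alpha_1(\{\widehat g_k\}_{k=1}^K)-\widehat\alpha_1(g_0)\right]=O_p(r_N)=o_p(1).
\]
In particular, $\sqrt N[\widehat\alpha_1(\{\widehat g_k\}_{k=1}^K)-\alpha_1]$ and $\sqrt N[\widehat\alpha_1(g_0)-\alpha_1]$ differ by $o_p(1)$.
\end{theorem}

For completeness we also recover the conclusions of \cite{guo} on inference. Let $b_t=\Cov(Y,g_0(X)\mid T=t)/\sigma_g^2$ and $\theta=pb_0+(1-p)b_1$, and set
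\begin{equation}\label{eq:var}
\sigma^2=\frac{\Var(Y\mid T=0)}{1-p}+\frac{\Var(Y\mid T=1)}{p}-\frac{\theta^2\sigma_g^2}{p(1-p)}.
\end{equation}
This is the known variance for a fixed covariate \cite{yang}. In the notation of \cite{guo}, $b_0=\beta_{0,2}$ and $b_1=\beta_{0,2}+\beta_{0,3}$. Their estimator $\widehat\sigma^2$ is the plug-in version of \eqref{eq:var}: it uses $N_1/N$ for $p$, the within-arm sample variances of $Y$, the sample variance of the predictions for $\sigma_g^2$, and the fitted MLRATE slopes for $b_0,b_1$.

\begin{corollary}\label{cor:clt}
Under Assumption~\ref{ass:main}, $\sqrt N[\widehat\alpha_1(\{\widehat g_k\}_{k=1}^K)-\alpha_1]\rightsquigarrow\mathcal N(0,\sigma^2)$ and $\widehat\sigma^2\to_p\sigma^2$.
\end{corollary}

\section{Comparison \& scope}\label{sec:compare}

The proof in \cite{guo} starts from a uniform eigenvalue bound. It then compares two centered coefficient vectors in eight steps, supported by three lemmas that use characteristic functions, Weyl's inequality and a Neumann series. A further decomposition passes from the coefficients to the treatment effect. Of all this we retain only a conditional second moment on a single fold.

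The shorter route through coefficient consistency, reduced to the present setting, runs as follows. Let $u$ be the predictions, $v$ their limits, $h=u-v$, and $\widehat b_t(z)=\langle z,Y\rangle_t/\|z\|_t^2$. Formula \eqref{eq:arm} gives
\[
m_t(v)-m_t(u)=D_t(h)\,\widehat b_t(u)+D_t(v)\,\{\widehat b_t(u)-\widehat b_t(v)\}.
\]
One needs both parts of Proposition~\ref{prop:fold} and the law of large numbers, as we do. One then needs a separate stochastic argument for the slopes: compare their numerators, compare their denominators, pass to the ratios, and deduce that $\widehat b_t(u)$ is bounded in probability and close to $\widehat b_t(v)$. In our proof the single identity \eqref{eq:square} replaces the decomposition and this entire argument. No slope or outcome--prediction covariance is shown to converge, and no population regression is introduced before the corollary. The identity uses the fact that MLRATE adjusts for one scalar prediction. Several of the papers cited above handle vector covariates or other designs, which we do not treat.

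\begin{remark}
The fraction in \eqref{eq:bound} depends only on $u$, $v$ and the treatment assignments. Thus there is one random variable $R_N=O_p(r_N)$ such that, if any $y\in\mathbb R^N$ replaces $Y$ in the regression step, the two estimators differ by at most $N^{-1/2}R_N(\|y\|_0+\|y\|_1)$ whenever both regressions have full rank. The vector $y$ may be chosen after seeing the data. The fraction cannot be improved, since \eqref{eq:bound} is an equality when $Y$ is the vector $w$ of Appendix~\ref{app:weights}.
\end{remark}

\begin{remark}
The dimension of $X$ plays no role, and in Theorem~\ref{thm:main} both $P$ and $g_0$ may vary with $N$. It suffices that $r_N\to_p0$, that $p(1-p)$ and $\sigma_g^2$ stay bounded away from zero, and that $PY^2$ and $Pg_0^4$ stay bounded. In Appendix~\ref{app:main}, the law of large numbers is then replaced by Chebyshev's inequality, which gives $\|v\|_t-\sigma_g\to_p0$, and Markov's inequality, which gives $\|Y\|_t=O_p(1)$.
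\end{remark}

\section{Conclusion}

MLRATE is close to its oracle because the two estimators put nearly the same weights on the outcomes. The distance between the weights has a closed form, and cross-fitting makes it of order $r_N/\sqrt N$. Oracle equivalence therefore requires no analysis of how the outcome relates to the predictions. That relation matters only for the amount of variance removed.

\appendix

\section{Proof of Proposition 1}\label{app:weights}

Drop the subscript $t$. By \eqref{eq:arm}, $m(v)-m(u)=\langle w,Y\rangle$, where
\[
w=\frac{a\,u}{\|u\|^2}-\frac{c\,v}{\|v\|^2},\qquad a=D(u),\quad c=D(v).
\]
Expanding the square gives, for any scalars $a$ and $c$,
\begin{equation}\label{eq:square}
\|w\|^2=\frac{a^2\|v\|^2-2ac\langle u,v\rangle+c^2\|u\|^2}{\|u\|^2\|v\|^2}
=\frac{\|av-cu\|^2}{\|u\|^2\|v\|^2}.
\end{equation}
Since $D$ is linear, $av-cu=(a-c)v-c(u-v)=D(h)v-D(v)h$. Now apply Cauchy--Schwarz to $\langle w,Y\rangle$. \qed

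\section{Proof of Proposition 2}

Both $\|z\|_t$ and $|D_t(z)|$ are subadditive in $z$, and $K$ is fixed, so we may assume that $z$ vanishes outside one fold $I_k$. Put
\[
S=\sum_i(T_i-p)z_i,\qquad Q=S^2+\sum_iz_i^2 .
\]
Condition on $\mathcal F_k$, and suppose $Pf_k^2<\infty$, as there is otherwise nothing to bound. The terms of $S$ are then independent, and they have mean zero because $T$ is independent of $X$. Hence
\[
E[Q\mid\mathcal F_k]=|I_k|\,\{p(1-p)+1\}\,Pf_k^2\le 2N\,Pf_k^2 .
\]
Applying Markov's inequality conditionally and then averaging, we get $\Pr(Q>MN\,Pf_k^2)\le2/M$ for every $M>0$. Thus $Q=O_p(N\rho_N^2)$.

The definitions give $N_1D_1(z)=-N_0D_0(z)=S-(N_1-Np)\bar z$. Each of $S^2$, $N\bar z^2$ and $N_t\|z\|_t^2$ is at most $Q$, so
\[
\|z\|_t\le\sqrt{\frac{Q}{N_t}},\qquad
|D_t(z)|\le\frac{\sqrt Q}{N_t}\left(1+\frac{|N_1-Np|}{\sqrt N}\right).
\]
By Chebyshev's inequality $N_1-Np=O_p(\sqrt N)$. In particular both arms are nonempty with probability tending to one, and $N/N_t=O_p(1)$. Both claims follow. \qed

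\section{Proof of Theorem 1}\label{app:main}

Let $u_i=\widehat g_{k(i)}(X_i)$, $v_i=g_0(X_i)$ and $h=u-v$. Proposition~\ref{prop:fold} with $f_k=\widehat g_k-g_0$ shows that $\|h\|_t$ and $\sqrt N D_t(h)$ are $O_p(r_N)$. With $f_k=g_0$, it shows that $\|v\|_t$ and $\sqrt N D_t(v)$ are $O_p(1)$. The numerator in \eqref{eq:bound} is therefore at most
\[
|D_t(h)|\,\|v\|_t+|D_t(v)|\,\|h\|_t=O_p(r_N/\sqrt N).
\]
By the law of large numbers and the independence of $T$ and $X$, we have $\|Y\|_t=O_p(1)$ and $\|v\|_t\to_p\sigma_g>0$. Since $\|h\|_t\to_p0$, also $\|u\|_t\to_p\sigma_g$. So \eqref{eq:arm} and \eqref{eq:bound} apply with probability tending to one, and $m_t(u)-m_t(v)=O_p(r_N/\sqrt N)$ for $t=0,1$. Subtract the two arms. \qed

\section{Proof of Corollary 1}

Keep $u,v,h$ as above, and let $\widehat b_t(z)=\langle z,Y\rangle_t/\|z\|_t^2$ and $\widehat p=N_1/N$. We have $D_1(v)=(1-\widehat p)(\bar v_1-\bar v_0)$ and $D_0(v)=-\widehat p\,(\bar v_1-\bar v_0)$, so \eqref{eq:arm} reads
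\[
\widehat\alpha_1(g_0)=\bar Y_1-\bar Y_0-\{\widehat p\,\widehat b_0(v)+(1-\widehat p)\,\widehat b_1(v)\}(\bar v_1-\bar v_0).
\]
The law of large numbers gives $\widehat b_t(v)\to_pb_t$, so the expression in braces tends to $\theta$ in probability. Also $\bar v_1-\bar v_0=D_1(v)-D_0(v)=O_p(N^{-1/2})$. With $W=Y-\theta g_0(X)$, it follows that $\widehat\alpha_1(g_0)=\bar W_1-\bar W_0+o_p(N^{-1/2})$.

Let $\mu_t=E[W\mid T=t]$. Then $\mu_1-\mu_0=\alpha_1$, because $T$ is independent of $X$, and
\[
\sqrt N(\bar W_t-\mu_t)=\frac N{N_t}\cdot\frac1{\sqrt N}\sum_i1\{T_i=t\}(W_i-\mu_t).
\]
The sums for $t=0$ and $t=1$ are centered and uncorrelated. By the central limit theorem and Slutsky's lemma, $\sqrt N[\widehat\alpha_1(g_0)-\alpha_1]$ has a centered normal limit with variance $\Var(W\mid T=0)/(1-p)+\Var(W\mid T=1)/p$. This equals \eqref{eq:var}, because
\[
\Var(W\mid T=t)=\Var(Y\mid T=t)+\sigma_g^2(\theta^2-2\theta b_t),\qquad
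\frac{b_0}{1-p}+\frac{b_1}{p}=\frac{\theta}{p(1-p)}.
\]
Theorem~\ref{thm:main} transfers the limit to MLRATE.

For the variance estimator, \eqref{eq:square} with $a=c=1$ and Cauchy--Schwarz give
\[
|\widehat b_t(u)-\widehat b_t(v)|\le\frac{\|h\|_t\|Y\|_t}{\|u\|_t\|v\|_t}\to_p0,
\]
so $\widehat b_t(u)\to_pb_t$. The sample variance of the predictions is $\sum_t(N_t/N)\{\|u\|_t^2+D_t(u)^2\}$, which tends to $\sigma_g^2$ in probability by Appendix~\ref{app:main}. The remaining ingredients of $\widehat\sigma^2$ converge by the law of large numbers. \qed

\end{document}
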